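# Convergence Rates and Sharp Stability Conditions for Random-feature Approximation of Koopman Generators

Claude

*Autonomous unpublished manuscript*

## Abstract

Generator extended dynamic mode decomposition (gEDMD) turns samples of an unknown vector field into a linear model that predicts trajectories. Čukarska et al. (2026) use a dictionary of ReLU neurons built from pairs of states. They show that some such dictionary and some sample size reach any given accuracy, provided the Koopman semigroup is quasi-contractive. We prove that the randomly drawn dictionary converges almost surely, and we give a rate and a sample size. For a vector field of smoothness $1\le s<(d+3)/2$ in dimension $d$ and a pair density bounded below, $N$ neurons and $N^{1+8/d}$ samples give trajectory error $O\big((\log N/N)^{\frac sd\cdot\frac{d+1}{d+3}}\big)$, without regularisation. Sample weights computed from the data remove the quasi-contractivity hypothesis at the same rate. Without weights, we show that for non-affine vector fields this hypothesis is necessary and sufficient for gEDMD to converge with every complete dictionary.

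## 1 Introduction

The Koopman framework replaces a nonlinear differential equation by a linear equation for functions of the state. The gEDMD algorithm (Klus et al., 2020) fits the generator of this equation on the span of a dictionary. Its forecasts are accurate if the dictionary is rich enough and the fitted linear system is stable. These requirements compete, because a richer dictionary contains steeper functions, on which sampling errors can create rapidly growing modes.

Čukarska et al. (2026) build the dictionary with the SWIM algorithm of Bolager et al. (2023) and call the resulting method DRAGONS. Their Theorems 1 and 2 state that a dictionary and a sample size exist for which the vector field and the trajectories are accurate. The result on trajectories assumes quasi-contractivity. They leave open the dependence of the error on the numbers of neurons and samples, and the characterisation of the "safe" densities for which gEDMD stays exponentially bounded. In this work, **we address both questions and show how to dispense with quasi-contractivity**. The central observation is that SWIM selects a hyperplane with density comparable to the area of its intersection with the state space. The same area controls the Sobolev leverage score of the corresponding neuron.

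We make the following contributions.

- We prove almost sure rates for the vector field and the trajectories, using the random dictionary and $N^{1+8/d}$ samples (Theorems 1 and 2).
- We give a choice of sample weights under which quasi-contractivity is not needed (Theorem 2).
- We prove a rate for the small-step limit of the lift-and-project forecast used in practice (Theorem 3).
- We characterise the safe densities by a differential inequality, and show that predicted trajectories can diverge when it fails (Theorem 4).

Earlier work and the origins of our techniques are discussed in Appendix A.

## 2 Methodology

### 2.1 Koopman operator & generator

Let $\varphi_t$ be the flow of $\dot z=F(z)$ on a compact, forward invariant set $\mathcal X\subset\mathbb R^d$ with a probability measure $\mu$. We write $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ for the inner product and norm of the real space $L^2(\mu)$. The Koopman semigroup is $\mathcal K^tu=u\circ\varphi_t$, and its generator acts on Lipschitz functions by $\mathcal Lu=F\cdot\nabla u$. The semigroup is *quasi-contractive* if $\|\mathcal K^t\|\le e^{\omega t}$ for some $\omega$ and all $t\ge0$. We set $e_0=1$ and $e_i(x)=x_i$, so that $\mathcal K^te_i=(\varphi_t)_i$ and $\mathcal Le_i=F_i$ for $1\le i\le d$.

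### 2.2 Random features

SWIM draws independent pairs $(x_j,y_j)$ with a density $p$ on $\mathcal X\times\mathcal X$. The neurons and the space of observables are
$$\phi_j(x)=\max\Big(0,\frac{(y_j-x_j)\cdot(x-x_j)}{|y_j-x_j|^2}\Big),\qquad \mathcal F_N=\operatorname{span}\{e_0,\dots,e_d,\phi_1,\dots,\phi_N\}.$$

### 2.3 DRAGONS with sample weights

The data are $(z_m,F(z_m))_{m\le M}$. Fix $\kappa\ge1$. For weights $w\in[1,\kappa]^M$, let $\langle u,v\rangle_w=\frac1M\sum_mw_mu(z_m)v(z_m)$, and define $\hat{\mathcal L}:\mathcal F_N\to\mathcal F_N$ by
$$\langle\hat{\mathcal L}u,v\rangle_w=\langle\mathcal Lu,v\rangle_w\qquad\text{for all }u,v\in\mathcal F_N.\tag{1}$$
The empirical Gram matrix is invertible on all events considered below. The predictions are $\hat F_i=\hat{\mathcal L}e_i$ and $(\hat\varphi_t)_i=e^{t\hat{\mathcal L}}e_i$. For $w\equiv1$ this is DRAGONS with the affine functions appended to the dictionary.

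The growth of the fitted system is governed by
$$\hat\omega(w)=\max_{0\ne u\in\mathcal F_N}\langle\mathcal Lu,u\rangle_w/\|u\|_w^2 .$$
We call $w$ *balanced* if $\hat\omega(w)\le1+\min_{[1,\kappa]^M}\hat\omega$. For fixed $\omega$, the condition $\hat\omega(w)\le\omega$ is a linear matrix inequality in $w$. Balanced weights can therefore be computed by bisection and semidefinite programming, without estimating $\mu$ or $\mathcal X$.

## 3 Theoretical results

Each theorem is followed by a sketch. The complete proofs are in Appendix B.

### 3.1 Convergence Results

For $s=k+a$ with $k\in\mathbb N_0$ and $0<a\le1$, let $\mathrm{Lip}(s)$ consist of the functions on $\mathbb R^d$ with bounded derivatives up to order $k$ and $a$-Hölder derivatives of order $k$. Thus $s=1$ means bounded and Lipschitz.

**Assumption 1.**

- $\mathcal X$ is the closed $r_0$-neighbourhood of a compact connected set $\widetilde{\mathcal X}$ whose reach exceeds $r_0>0$.
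- $F\in\mathrm{Lip}(s)$ with $1\le s<(d+3)/2$, and $\varphi_t(\mathcal X)\subset\mathcal X$ for $t\ge0$.
- The $z_m$ are i.i.d. from $\mu$, which has a density $0<\alpha\le\rho\le\beta$ on $\mathcal X$.
- The pairs are independent of the data, $p>0$ almost everywhere, and $p(x,y)\le C|x-y|^{-\nu}$ for some $\nu<d$.

For $s=1$, the first three items are the setting of Definition 1 and Lemma 1 of Čukarska et al. (2026) on a connected state space.

We say that $p$ has a *floor* if $\inf p>0$. The uniform density has a floor. So does their flow-driven density with a common time step, since the flow is bi-Lipschitz. Their vector field-driven density and, for $d\ge2$, their generator-driven density satisfy the upper bound on $p$. Each is positive almost everywhere if $F$ is analytic and the density does not vanish identically. Each acquires a floor when mixed with a fixed fraction of uniform pairs.

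Fix a horizon $T$ and put $h_N=(\log N/N)^{1/d}$. Constants $c,C>0$ may depend on $T$, $\kappa$ and the objects in Assumption 1, but not on $N$ or $M$. A statement holds *eventually* if, for each $N_0\ge2$, with probability at least $1-CN_0^{-c}$ it holds simultaneously for
$$\text{all }N\ge N_0\quad\text{and all }M\ge N^{1+8/d}.$$
In particular, it then holds almost surely for all large $N$ and all such $M$.

**Theorem 1 (Rate for the vector field).** *Let Assumption 1 hold and let $p$ have a floor. Then eventually $\|\hat F-F\|\le Ch_N^s$ for every $w\in[1,\kappa]^M$.*

*Proof sketch.* The area of a hyperplane section bounds both the leverage score of the neuron (Lemma 3) and, from below, its sampling density (Lemma 1). This gives an approximation estimate (Lemma 4), which transfers to the least-squares fit by Lemma 6. ∎

The next theorem is our main result.

**Theorem 2 (Rate for the trajectories).** *Let Assumption 1 hold, and suppose that either*

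- *(A) the Koopman semigroup is quasi-contractive and $w\equiv1$, or*
- *(B) $\kappa\ge\beta/\alpha$ and $w$ is balanced.*

*Then the following hold.*

1. *Eventually $\|e^{t\hat{\mathcal L}}\|\le Ce^{Ct}$ for all $t\ge0$.*
2. *Almost surely $\sup_{0\le t\le T}\|\hat\varphi_t-\varphi_t\|\to0$ as $N\to\infty$, uniformly in $M\ge N^{1+8/d}$.*
3. *If $p$ has a floor, then eventually*
$$\sup_{0\le t\le T}\|\hat\varphi_t-\varphi_t\|\le C\Big(\frac{\log N}{N}\Big)^{\frac sd\cdot\frac{d+1}{d+3}}.$$

*Proof sketch.* Testing against functions concentrated near the sampled hyperplanes gives inverse inequalities for $\mathcal F_N$ (Lemma 5). These allow us to bound $\hat\omega$ with $N^{1+8/d}$ samples. In case (B), the unknown weights $\beta/\rho(z_m)$ are feasible, so balanced weights do essentially as well. An energy estimate then compares the prediction with an approximation of the mollified flow. ∎

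Case (A) concerns the unweighted method and gives a rate even if $F$ is only Lipschitz. For smooth $F$, every exponent below $\frac12+\frac1{2d}$ is attained, which exceeds the Monte Carlo exponent $\frac12$. Accuracy $\varepsilon$ then requires $O(\varepsilon^{-2})$ neurons and $\varepsilon^{-2-14/(d+1)-o(1)}$ samples.

Algorithm 2 of Čukarska et al. (2026) iterates the map $\hat\varphi_\tau$, lifting again after every step. Their convergence theorem does not cover this forecast. Since $\hat\varphi_\tau(x)=x+\tau\hat F(x)+O(\tau^2(1+|x|))$, its limit as $\tau\to0$ is the flow $\Psi_t$ of the Lipschitz field $\hat F$ on $\mathbb R^d$. This limit needs neither weights nor quasi-contractivity.

**Theorem 3 (Rate with reprojection).** *Let Assumption 1 hold with $s>2$, let $p$ have a floor, and let $w\equiv1$. Eventually there is a set $G\subset\mathcal X$ with $\mu(\mathcal X\setminus G)\le CN^{-c}$ and*
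$$\Big\|\mathbf 1_G\sup_{0\le t\le T}|\Psi_t-\varphi_t|\Big\|\le Ch_N^s .$$

*Proof sketch.* The inverse inequality upgrades Theorem 1 to convergence in $H^1$. Hence $\Psi_t$ compresses volume by a bounded factor along most trajectories, and Grönwall's inequality applies to those. ∎

### 3.2 Safe Densities

We call a nested sequence $(V_n)$ of finite-dimensional spaces of smooth functions *admissible* if $V_1$ contains the affine functions and $\bigcup_nV_n$ is dense in $H^1(\mathcal X)$. The infinite-data limit of unweighted gEDMD on $V_n$ is $\mathcal L_n=P_{V_n}\mathcal L|_{V_n}$, where $P_V$ denotes orthogonal projection in $L^2(\mu)$.

**Theorem 4 (Characterisation of safe densities).** *Let $\mathcal X$, $F$ and $\mu$ be as in Assumption 1, and extend $\rho$ by zero. The following are equivalent.*

1. *The Koopman semigroup is quasi-contractive.*
2. *For some $\omega$, $\operatorname{div}(\rho F)\ge-2\omega\rho$ as distributions on $\mathbb R^d$.*
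3. *For every admissible sequence there are $W,\omega$ with $\|e^{t\mathcal L_n}\|\le We^{\omega t}$ for all $n$ and $t\ge0$.*

*If they hold, then $e^{t\mathcal L_n}e_i\to(\varphi_t)_i$ for every admissible sequence, all $i$ and all $t\ge0$. If they fail and $F_i$ is not affine on $\mathcal X$, then some admissible sequence satisfies $\limsup_n\|e^{t\mathcal L_n}e_i\|=\infty$ for every $t>0$.*

*Proof sketch.* The form $\langle\mathcal Lu,u\rangle$ depends only on $u^2$, and does so linearly. A smooth phase therefore makes an unstable direction orthogonal to any given finite dictionary while keeping it unstable. We append such directions and couple them to $e_i$. ∎

The cusp density in Theorem 3 of Čukarska et al. (2026) is one violation of condition 2. Theorem 4 shows that every violation causes instability. Condition 2 holds for constant $\rho$ by their Lemma 1, so by the product rule every Lipschitz density is safe for every $F$. Conversely, a density that is safe for every $F$ is locally Lipschitz in the interior. To see this, take $F$ equal to plus or minus a coordinate vector on a ball.

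### 3.3 Limitation: The Optimal Exponent

With $N=\lfloor M^{d/(d+8)}\rfloor$, Theorem 2 gives error $M^{-\chi_d s/d}$ up to logarithms, where
$$\chi_d=\frac{d(d+1)}{(d+3)(d+8)}\ge1-\frac{10}d .$$
No estimator that sees $F$ at only $M$ points has worst-case error of smaller order than $M^{-s/d}$ (Remark 1). Our exponent is thus within a factor $1-O(1/d)$ of the best possible one. We do not claim that it is sharp for fixed $d$.

## 4 Conclusion

Randomly drawn SWIM dictionaries give convergent Koopman models with explicit rates, from a sample size that is close to linear in the dictionary size in high dimension. Quasi-contractivity is the exact condition under which unweighted gEDMD is stable for all dictionaries, and balanced weights make it unnecessary.

**Some questions remain open.** We use exact values of $F$ and pairs that are independent of the regression data. The rates require a floor, and the constants depend on $d$. Theorem 3 does not quantify the admissible step size. The work is theoretical, and we have not tested balanced weights numerically.

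## A Related Works

**Error bounds for Koopman approximation.** Nüske et al. (2023), Llamazares-Elias et al. (2024) and Fassler et al. (2026) bound sampling errors in terms of quantities that depend on the dictionary. Zhang and Zuazua (2023) and Schaller et al. (2022) add projection errors for finite elements and Lebesgue samples. The latter state that $O(\varepsilon^{-d})$ elements and $O(\varepsilon^{-2d-2})$ samples give trajectory error $\varepsilon$. For smooth $F$, the corresponding exponents in Theorem 2 stay bounded as $d$ grows. Xu (2026) treats growing trigonometric dictionaries for reversible periodic diffusions. The closest result for neural dictionaries is the qualitative theorem of Čukarska et al. (2026).

**Networks with fixed hidden layers.** X. Liu et al. (2025) identify $H^{(d+3)/2}$ with square-integrable mixtures of ReLU neurons, and derive optimal rates for well-distributed parameters; see also He and Tian (2026). Lemma 2 is a version of this known representation. Bernstein inequalities for separated parameters are proved on the sphere by X. Liu et al. (2026), and for neurons multiplied by an interior cutoff by Y. Liu et al. (2026). Lemma 5 rests on a similar almost-orthogonality, but holds up to the boundary and for random hyperplanes, which may be nearly tangent to it.

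**Techniques.** Lemma 4 follows the leverage-score approach of Bach (2017), and the Gram matrix estimate follows Cohen et al. (2013). The energy estimate is classical for hyperbolic Galerkin methods, and the commutator in Lemma 7 is that of DiPerna and Lions (1989). Quadrature weights are common in EDMD (Colbrook, 2022), and choosing a discrete inner product to obtain an energy estimate is the idea behind summation-by-parts schemes. Creating spurious eigenvalues by enlarging a Galerkin space is familiar from work on spectral pollution (Bögli et al., 2020).

## B Convergence of the vector field and the trajectories

### B.1 Assumptions & Notation

Assumption 1 is in force. We put $r=(d+3)/2$, fix $0<\epsilon\le1/(12d^2)$, and translate so that $0\in\widetilde{\mathcal X}$. We may take $N$ large, since small $N$ is absorbed into the constants. Sobolev norms are taken over $\mathcal X$, and $\|\cdot\|_M$ denotes $\|\cdot\|_w$ for $w\equiv1$.

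By Federer (1959, Theorem 4.8), the nearest-point map $\pi:\mathcal X\to\widetilde{\mathcal X}$ is continuous, $\partial\mathcal X$ is $C^1$, and $\gamma(x)=r_0-|x-\pi(x)|$ equals $\operatorname{dist}(x,\partial\mathcal X)$ off $\widetilde{\mathcal X}$. Thus a boundary layer of width $t$ has volume $O(t)$, and the usual extension, interpolation and Gagliardo–Nirenberg inequalities hold.

For $\xi=(\theta,b)\in S^{d-1}\times[0,\infty)$ we set
$$\mathbb H_\xi=\{\theta\cdot x=b\},\qquad\sigma_\xi(x)=(\theta\cdot x-b)_+,\qquad A(\xi)=\operatorname{area}(\mathbb H_\xi\cap\mathcal X),\qquad\Omega=\{A>0\}.$$
For $d=1$, area is counting measure and a disc is a point. Let $\xi_j$ describe the hyperplane of $\phi_j$, and let $q$ be its density with respect to $d\xi=d\theta\,db$. A subscript $j$ denotes evaluation at $\xi_j$. The space $\mathcal F_N$ is spanned by the affine functions and $\sigma_1,\dots,\sigma_N$.

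We use three published results.

**Bernstein's inequality** (Tropp, 2015, Theorem 7.7.1). Let $X_1,\dots,X_n$ be i.i.d. centred symmetric matrices with $\|X_1\|\le U$, $\|\mathbb EX_1^2\|\le v$ and $\operatorname{tr}\mathbb EX_1^2\le Dv$. Then
$$\mathbb P\Big(\Big\|\frac1n\sum_iX_i\Big\|>t\Big)\le8(D+1)\exp\Big(-\frac{nt^2}{2v+Ut}\Big).\tag{2}$$
The bound does not involve the dimension, so it passes to separable Hilbert spaces by finite-dimensional compression.

**Douglas' lemma** (Douglas, 1966). If bounded Hilbert space operators with a common target satisfy $\|I^*\Lambda\|\le C\|B^*\Lambda\|$ for all $\Lambda$, then $I=BD$ for some $D$ with $\|D\|\le C$.

**Smooth phases** (Lazarev and Lieb, 2013, Corollary 1.2). For $f_1,\dots,f_n\in L^1(\mathbb R^d)$ there is a smooth real $\vartheta$ with $\int f_ke^{\mathrm i\vartheta}dx=0$ for all $k$.

### B.2 Properties of the SWIM-sampled Dictionary

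**Lemma 1 (Geometry of the sampled hyperplanes).**

1. *$A\le C$, and $A(\theta,b')\le CA(\theta,b)$ for $0\le b\le b'$.*
2. *There is a measurable $\ell:\Omega\to[0,r_0]$ with $\int_\Omega A\ell^{-d}d\xi<\infty$ and the following property. If $\ell=\ell(\xi)>0$, there is a smooth $\zeta:\mathbb R^d\to[0,1]$, constant along $\theta$, with*
$$|D^k\zeta|\le C_k\ell^{-k},\qquad\int_{\mathbb H_\xi}\zeta\ge cA(\xi),\qquad\operatorname{supp}\zeta\cap\{|\theta\cdot x-b|\le\ell^2/(4r_0)\}\subset\mathcal X.$$
3. *$0<q\le CA$ almost everywhere on $\Omega$. If $p$ has a floor, then $q\ge cA$.*

*Proof.* 1. The first bound holds because $\mathcal X$ is bounded. Let $b_+=\max_{y\in\widetilde{\mathcal X}}\theta\cdot y$. For $0\le b\le b_+$, connectedness implies that $\mathbb H_\xi$ meets $\widetilde{\mathcal X}$, so $A\ge c$. For $b\ge b_+$, the projection of the section onto $\theta^\perp$ is a union of discs with fixed centres and shrinking radii. Hence $A$ is nonincreasing there.

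2\. Each $x\in\mathbb H_\xi\cap\mathcal X$ lies in the disc $\mathbb H_\xi\cap\overline B(\pi(x),r_0)\subset\mathcal X$, whose radius is
$$R(x,\theta)=\big(r_0^2-(\theta\cdot(x-\pi(x)))^2\big)^{1/2}.$$
We use this formula also for $d=1$. Let $\ell(\xi)$ be the largest median of $R$ on the section. Then $R\le\ell$ on at least half of the section, so
$$\int_\Omega A\ell^{-d}d\xi\le2\int_{\mathcal X}\int_{S^{d-1}}R^{-d}\,d\theta\,dx.$$
On $\widetilde{\mathcal X}$ we have $R=r_0$. Elsewhere $R^2\ge r_0\gamma(x)$ and $R\ge r_0\sin\psi$, where $\psi$ is the angle between $\theta$ and $x-\pi(x)$. Thus $R^{-d}\le C\gamma^{-3/4}(\sin\psi)^{3/2-d}$ for $d\ge2$, and $R^{-1}\le C\gamma^{-1/2}$ for $d=1$. Both bounds are integrable.

The discs with $R\ge\ell$ cover at least half of the section. Vitali's covering lemma gives finitely many disjoint ones of total area at least $cA$. Let $D_i$ be the concentric discs of half the radius. Let $\zeta$ be the sum of rescaled standard bumps on the $D_i$, extended constantly along $\theta$. If $x\in D_i$ and $|t|\le R^2/(4r_0)$, the squared distance from $x+t\theta$ to the centre of the corresponding ball is at most
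$$R^2/4+\big((r_0^2-R^2)^{1/2}+|t|\big)^2\le r_0^2-3R^2/4+3r_0|t|\le r_0^2.$$
This proves the support property.

3\. With $p$ extended by zero, polar coordinates for $y-x$ give
$$q(\xi)=\int_{\mathbb H_\xi\cap\mathcal X}\int_{\mathbb R}p(x,x+t\theta)|t|^{d-1}dt\,dx.$$
The inner integral is bounded because $\nu<d$. For $x\in D_i$, the line $x+\mathbb R\theta$ meets the corresponding ball in a chord of length at least $r_0$. With a floor, the inner integral is therefore at least $c$ on $\bigcup_iD_i$, and $q\ge cA$. Without a floor, the law of $\xi_j$ has the same null sets as for uniform pairs, so $q>0$ almost everywhere. ∎

Since $\mathbb EA_j^{-1}\le C$, Markov's inequality gives
$$\sum_{j\le N}A_j^{-1}\le N^{1+\epsilon}\qquad\text{with probability at least }1-CN^{-\epsilon}.\tag{3}$$

**Lemma 2 (Ridge representation).** *The map $\mathcal Ra=\int_\Omega a(\xi)\sigma_\xi\,d\xi$ is bounded from $L^2(\Omega)$ to $H^r$. Every $f\in H^r$ can be written as $\mathcal Ra+\sum_{i=0}^da_ie_i$ with $\|a\|_{L^2}+\sum_i|a_i|\le C\|f\|_{H^r}$.*

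*Proof.* Let $f\in C_c^\infty(\mathbb R^d)$. Fourier inversion gives $f(x)=\int_{S^{d-1}}g_\theta(\theta\cdot x)d\theta$ with $\hat g_\theta(k)=c_d|k|^{d-1}\hat f(k\theta)$. By Plancherel's theorem,
$$\int\|g_\theta''\|_{L^2(\mathbb R)}^2d\theta=C\int_{\mathbb R^d}|y|^{d+3}|\hat f(y)|^2dy.$$
Taylor's formula for $g_\theta$ at $0$ gives the representation with $a(\theta,b)=g_\theta''(b)+g_{-\theta}''(-b)$. The affine part $f-\mathcal Ra$ is bounded in $L^2(\mathcal X)$ by $C\|f\|_{H^r(\mathbb R^d)}$. Extension and density give the general case.

Conversely, on $\mathcal X$ we have $\mathcal Ra=\int g_\theta(\theta\cdot x)d\theta$, where $g_\theta(t)$ is a fixed cutoff times $\int a(\theta,b)(t-b)_+db$. Thus $\|g_\theta\|_{H^2(\mathbb R)}\le C\|a(\theta,\cdot)\|_{L^2}$. The frequencies $|k|\le1$ contribute a function with all derivatives bounded by $C\|a\|_{L^2}$. The frequencies $k>1$ contribute a function whose Fourier transform at $k\theta$ is a constant times $k^{1-d}\hat g_\theta(k)$. Its squared $H^r(\mathbb R^d)$ norm is at most $C\iint k^4|\hat g_\theta(k)|^2dk\,d\theta\le C\|a\|_{L^2}^2$. The frequencies $k<-1$ are treated in the same way. ∎

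For $0<\eta\le1$ we equip $H^1$ with two Hilbert norms:
$$\|g\|_{Y_\eta}^2=\eta^{-2r}\big(\|g\|^2+\eta^2\|\nabla g\|^2\big),\qquad\|u\|_{E_\eta}^2=\inf_{u=f+g}\big(\|f\|_{H^r}^2+\|g\|_{Y_\eta}^2\big).$$
Their dual norms satisfy $\|\Lambda\|_{E_\eta^*}^2=\|\Lambda\|_{(H^r)^*}^2+\|\Lambda\|_{Y_\eta^*}^2$.

**Lemma 3 (Section areas control leverage).** *We have $\|\sigma_\xi\|_{E_\eta}^2\le C\eta^{-d}A(\xi)$. Consequently, the operators $Z_j=A_j^{-1}\sigma_j\otimes\sigma_j$ on $E_\eta$ satisfy $\|\mathbb EZ_1\|\le C$ and*
$$\mathbb P\Big(\Big\|\frac1N\sum_{j\le N}Z_j-\mathbb EZ_1\Big\|>t\Big)\le C\eta^{-d}\exp\Big(-\frac{cN\eta^dt^2}{1+t}\Big).\tag{4}$$
*If $p$ has a floor, the same holds for $Z_j=q_j^{-1}\sigma_j\otimes\sigma_j$.*

*Proof.* Choose $\chi\in C_c^\infty(0,1)$ with $\int\chi=1$ and $\int t\chi=0$. Put $f=\int\chi(t)\sigma_{(\theta,b+\eta t)}dt$ and $g=\sigma_\xi-f$. Then $g$ vanishes outside the slab $0\le\theta\cdot x-b\le\eta$, with $|g|\le C\eta$ and $|\nabla g|\le C$. By Lemma 1.1, the slab meets $\mathcal X$ in volume at most $C\eta A$. Hence $\|g\|_{Y_\eta}^2\le C\eta^{3-2r}A=C\eta^{-d}A$.

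The functions $f$ and $\nabla f$ are bounded on $\mathcal X$ and vanish outside a set of volume $CA$. For $k\ge2$, $D^kf$ is supported in the slab and is $O(\eta^{1-k})$. So $\|f\|_{H^k}^2\le C\eta^{3-2k}A$ for integers $k\ge2$. Since $r\ge2$, interpolation gives $\|f\|_{H^r}^2\le C\eta^{-d}A$.

Finally, $\mathbb EZ_1\preceq C\mathcal R\mathcal R^*$, which is uniformly bounded by Lemma 2 and $\|\cdot\|_{E_\eta}\le\|\cdot\|_{H^r}$. Also $\|Z_1\|=\operatorname{tr}Z_1\le C\eta^{-d}$, so $\mathbb EZ_1^2\preceq C\eta^{-d}\mathbb EZ_1$. Apply (2) with $U$, $v$ and $D$ of order $\eta^{-d}$. ∎

**Lemma 4 (Approximation).** *Let $p$ have a floor. With probability at least $1-CN^{-\epsilon}$, there is a linear map $Q_N:H^r\to\mathcal F_N$ with*
$$\|f-Q_Nf\|+h_N\|\nabla(f-Q_Nf)\|\le Ch_N^r\|f\|_{H^r},\qquad\|Q_Nf\|_{W^{1,\infty}}\le CN^{\epsilon/2}\|f\|_{H^r}.$$

*Proof.* By Lemma 2, every $\Lambda\in(H^1)^*$ satisfies
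$$\|\Lambda\|_{(H^r)^*}^2\le C_0\Big(\int_\Omega\Lambda(\sigma_\xi)^2d\xi+\sum_i\Lambda(e_i)^2\Big).$$
Apply (4) with the weights $q_j^{-1}$, $t=1/(2C_0)$ and $\eta=C_1h_N$. For large $C_1$, with probability at least $1-CN^{-2}$ we have, for all $\Lambda$,
$$\int_\Omega\Lambda(\sigma_\xi)^2d\xi\le\sum_j\frac{\Lambda(\sigma_j)^2}{Nq_j}+\frac{\|\Lambda\|_{(H^r)^*}^2+\|\Lambda\|_{Y_\eta^*}^2}{2C_0}.$$
Combining the two bounds gives
$$\|\Lambda\|_{(H^r)^*}^2\le2C_0\Big(\sum_j\frac{\Lambda(\sigma_j)^2}{Nq_j}+\sum_i\Lambda(e_i)^2\Big)+\|\Lambda\|_{Y_\eta^*}^2.$$
Douglas' lemma, applied to the embedding $H^r\to H^1$, gives a decomposition that is linear in $f$:
$$f=\sum_ia_ie_i+\sum_jc_j(Nq_j)^{-1/2}\sigma_j+g,\qquad|a|^2+|c|^2+\|g\|_{Y_\eta}^2\le C\|f\|_{H^r}^2.$$
Put $Q_Nf=f-g$. The first claim is the bound on $g$. The second follows from the Cauchy–Schwarz inequality, $q\ge cA$ and (3). ∎

The next lemma does not require a floor. Set
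$$K_0=N^{1+\frac4{d+2}+7\epsilon},\qquad K_1=N^{1+\frac6d+7\epsilon},\qquad K_2=N^{\frac4d+5\epsilon}.$$

**Lemma 5 (Inverse inequalities).** *With probability at least $1-CN^{-\epsilon}$, every $u\in\mathcal F_N$ satisfies*
$$\|u\|_\infty^2\le CK_0\|u\|^2,\qquad\|u\|_{W^{1,\infty}}^2\le CK_1\|u\|^2,\qquad\|\nabla u\|^2\le CK_2\|u\|^2.$$

*Proof.* Put $\Delta=N^{-2/d-\epsilon}$, $\eta=N^{-\epsilon}\Delta$ and $S_j=\mathcal X\cap\{|\theta_j\cdot x-b_j|\le\eta\}$. Let $s_{jk}$ be the sine of the angle between $\theta_j$ and $\theta_k$.

*Step 1: separation.* We claim that, with probability at least $1-CN^{-\epsilon}$, (3) holds and for all $j\ne k$
$$\ell_j^2\ge4r_0\eta,\qquad S_j\cap S_k\ne\emptyset\ \Longrightarrow\ s_{jk}\min(\ell_j,\ell_k)>\Delta.\tag{5}$$
Lemma 1 gives $\mathbb E\ell_j^{-d}\le C$. So the first condition fails for some $j$ with probability at most $CN\eta^{d/2}=CN^{-d\epsilon}$.

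For the second, fix $\xi_j$ and put $\tau=\Delta/\ell_j\ge\eta/r_0$. If the slabs meet and $s_{jk}\le\tau$, then $\xi_k$ is within $C\tau$ of $\pm\xi_j$. Since $q\le C$, this has conditional probability at most $C\tau^d$. Taking expectations and summing over ordered pairs gives $CN^2\Delta^d=CN^{-d\epsilon}$.

*Step 2: coefficients.* Let $m\ge2$ be a large fixed integer, and choose $\chi\in C_c^\infty(-1,1)$ with $\chi^{(m-2)}(0)=1$. With $\zeta_j$ from Lemma 1, define
$$\psi_j(x)=\chi^{(m)}\big((\theta_j\cdot x-b_j)/\eta\big)\,\zeta_j(x).$$
By (5), $\psi_j$ is supported in a union of segments of length $2\eta$ that are parallel to $\theta_j$ and lie in $S_j$. Integration along these segments shows that $\psi_j$ annihilates affine functions and that
$$\int\psi_j\sigma_j\,dx=\eta^2\int_{\mathbb H_j}\zeta_j\ge c\eta^2A_j,\qquad\int\psi_j^2\,dx\le C\eta A_j.$$
For $k\ne j$ we claim
$$\Big|\int\psi_j\sigma_k\,dx\Big|+\Big|\int\psi_j\psi_k\,dx\Big|\le CN^{-m\epsilon}.\tag{6}$$
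If the slabs are disjoint, both integrals vanish, since $\sigma_k$ is affine on each segment. Otherwise choose a unit vector $\mathbf n\perp\theta_k$ with $\mathbf n\cdot\theta_j=s_{jk}$. The first factor of $\psi_j$ equals $(\eta/s_{jk})^m\partial_{\mathbf n}^m[\chi((\theta_j\cdot x-b_j)/\eta)]$. Integrate by parts $m$ times. Functions of $\theta_k\cdot x$ are constant along $\mathbf n$, so the derivatives fall only on $\zeta_j$ or $\zeta_j\zeta_k$. They cost $C\min(\ell_j,\ell_k)^{-m}$, and (5) gives (6).

Write $u=u_0+\sum_jc_j\sigma_j$ with $u_0$ affine. Set $\tilde\psi_j=(\eta A_j)^{-1/2}\psi_j$ and $\tilde c_j=\eta^{3/2}A_j^{1/2}c_j$. Then
$$\int u\tilde\psi_j\,dx=\sum_kB_{jk}\tilde c_k,\qquad B_{jk}=\frac{\int\psi_j\sigma_k\,dx}{\eta^2\sqrt{A_jA_k}}.$$
By (3), $A_j\ge N^{-1-\epsilon}$. For large $m$, (6) therefore makes the off-diagonal entries of $B$ and of the Gram matrix of the $\tilde\psi_j$ at most $CN^{-2}$. The diagonal of $B$ is bounded below, and that of the Gram matrix is bounded above. Hence $c|\tilde c|\le|B\tilde c|\le C\|u\|$, that is,
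$$\sum_jA_jc_j^2\le C\eta^{-3}\|u\|^2.\tag{7}$$

*Step 3: uniform bounds.* By (3) and (7), $(\sum_j|c_j|)^2\le CK_1\|u\|^2$. Also $\|u_0\|\le\|u\|+C\sum_j|c_j|$, and all norms on affine functions are equivalent. This proves the second inequality. The first follows from the Gagliardo–Nirenberg inequality $\|u\|_\infty\le C\|u\|^{2/(d+2)}\|u\|_{W^{1,\infty}}^{d/(d+2)}$.

*Step 4: the gradient.* Since $N\eta^d\le1$, (4) with $t=C_2\log N/(N\eta^d)$ and large $C_2$ gives $\|\sum_jA_j^{-1}\sigma_j\otimes\sigma_j\|\le C\eta^{-d}\log N$, with probability at least $1-CN^{-2}$. Put $L=\sqrt{\log N}\,\|u\|$. By (7), $\|\sum_jc_j\sigma_j\|_{E_\eta}\le C\eta^{-r}L$. Thus $u=u_0+f+g$ with
$$\|f\|_{H^r}\le C\eta^{-r}L,\qquad\|g\|+\eta\|\nabla g\|\le CL.$$
It follows that $\|u_0+f\|\le CL$ and $\|u_0\|\le C\eta^{-r}L$, so $\|u_0+f\|_{H^r}\le C\eta^{-r}L$. Interpolation gives $\|u_0+f\|_{H^1}\le C\eta^{-1}L$. Hence $\|\nabla u\|^2\le C\eta^{-2}L^2\le CK_2\|u\|^2$. ∎

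### B.3 Convergence Results

In case (A) put $w_*=1$, and in case (B) put $w_*=\beta/\rho$. In both cases $1\le w_*\le\kappa$, and $\mathcal K^t$ is quasi-contractive on $L^2(w_*\mu)$. In case (B) this holds because $w_*\mu=\beta\,dx$ and $|\det D\varphi_{-t}|\le e^{Ct}$. Differentiating the squared norm at $t=0$ gives $\omega_*\ge0$ such that
$$\int u\,\mathcal Lu\;w_*\,d\mu\le\omega_*\int u^2w_*\,d\mu\qquad\text{for all Lipschitz }u.\tag{8}$$

**Lemma 6 (Stability from finite data).** *With probability at least $1-Cn^{-\epsilon}$, all $M\ge n^{1+8/d}$ and all $u\in\mathcal F_{2n}$ satisfy*
$$\tfrac12\|u\|^2\le\|u\|_M^2\le\tfrac32\|u\|^2.\tag{9}$$
*In cases (A) and (B), they also satisfy $\langle\mathcal Lu,u\rangle_w\le2(\kappa\omega_*+1)\|u\|_w^2$ for the weights $w_m=w_*(z_m)$.*

*Proof.* Condition on a dictionary satisfying Lemma 5 with $N=2n$. Let $\mathbf a$ be the column vector of an $L^2(\mu)$-orthonormal basis of $\mathcal F_{2n}$, and put $\mathbf b=\mathcal L\mathbf a$. Then
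$$|\mathbf a|^2\le CK_0,\qquad|\mathbf b|^2\le CK_1,\qquad\mathbb E\mathbf a\mathbf a^\top=I,\qquad\mathbb E\mathbf b\mathbf b^\top\preceq CK_2I.$$
The matrix $Z=\frac12w_*(\mathbf a\mathbf b^\top+\mathbf b\mathbf a^\top)$ satisfies $Z^2\preceq C(|\mathbf b|^2\mathbf a\mathbf a^\top+|\mathbf a|^2\mathbf b\mathbf b^\top)$. So (2) applies to the centred versions of $Z$ and $\mathbf a\mathbf a^\top$, with $D\le Cn$ and
$$U,v\le C(K_1+K_0K_2)\le Cn^{1+8/d-1/d^2}.$$
The last step uses $\min\{\frac2d,\frac4d-\frac4{d+2}\}\ge\frac2{d^2}$ and $12\epsilon\le\frac1{d^2}$.

Both empirical means are thus within $\frac12$ of their expectations, except with probability $Cn\exp(-cMn^{-1-8/d+1/d^2})$. The sum of these probabilities over $M\ge n^{1+8/d}$ is $O(n^{-\epsilon})$. This proves (9). By (8) we also get $\langle\mathcal Lu,u\rangle_w\le(\kappa\omega_*+1)\|u\|^2$, and (9) gives $\|u\|^2\le2\|u\|_w^2$. ∎

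Let $J\in C_c^\infty(\mathbb R^d)$ have integral one and vanishing moments of orders $1,\dots,d+3$. For $0<\delta\le1$ write $J_\delta=\delta^{-d}J(\cdot/\delta)$ and $f_\delta=J_\delta*f$.

**Lemma 7 (Mollified flow).** *For $f$ in a bounded subset of $\mathrm{Lip}(s)$,*
$$\|f-f_\delta\|_\infty+\delta\|\nabla(f-f_\delta)\|_\infty\le C\delta^s,\qquad\|f_\delta\|_{H^r}\le C\delta^{s-r}.\tag{10}$$
*For $u(t)=(\varphi_t)_i$, we have $u_\delta\in C^1([0,T];H^r)$ and $u_\delta(0)=e_i$. Uniformly on $[0,T]$,*
$$\|u-u_\delta\|_\infty+\|\mathcal Lu_\delta-\dot u_\delta\|_\infty\le C\delta^s,\qquad\|u_\delta\|_{H^r}+\|\dot u_\delta\|_{H^r}\le C\delta^{s-r}.$$

*Proof.* Taylor's theorem gives the first bound in (10), as well as $\|D^kf_\delta\|_\infty\le C\delta^{s-k}$ for integers $k>s$. Interpolation yields $\|f_\delta-f_{2\delta}\|_{H^r}\le C\delta^{s-r}$. Summing over dyadic scales gives the second bound, because $s<r$.

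By regular dependence on initial conditions, $u-e_i$ and $\dot u=F_i\circ\varphi_t$ are bounded in $\mathrm{Lip}(s)$, and $u-e_i$ is $C^1$ in time with values in $L^\infty$. Since $(e_i)_\delta=e_i$, it remains only to bound $\mathcal Lu_\delta-\dot u_\delta$. As $\dot u=F\cdot\nabla u$ almost everywhere,
$$(\dot u_\delta-\mathcal Lu_\delta)(x)=\int\big(F(x-y)-F(x)\big)\cdot\nabla u(x-y)\,J_\delta(y)\,dy.$$
For $s=1$, the factor multiplying $J_\delta$ is $O(|y|)$. For $s>1$, Taylor expansion writes it as $O(|y|^s)$ plus a polynomial in $y$ of degree at most $d+3$ with no constant term. The polynomial integrates to zero. ∎

For the rest of this subsection, let $n$ be the power of two with $n\le N<2n$, and put $h=h_n$. Then $\mathcal F_n\subset\mathcal F_N\subset\mathcal F_{2n}$. We use Lemma 4 for $\mathcal F_n$, and Lemmas 5 and 6 for $\mathcal F_{2n}$.

We also use the following consequence of the scalar Chernoff bound. Suppose that a function $Y$ is independent of the data, with $\int Yd\mu\le y_0$ and $0\le Y\le Cn^{1+3/d+\epsilon}y_0$. Then, with probability at least $1-Cn^{-\epsilon}$,
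$$\frac1M\sum_{m\le M}Y(z_m)\le2y_0\qquad\text{for all }M\ge n^{1+8/d}.\tag{11}$$
Indeed, each $M$ fails with probability at most $\exp(-cMn^{-1-3/d-\epsilon})$. All these failure probabilities sum over dyadic $n\ge N_0/2$ to $O(N_0^{-\epsilon})$. Statements derived from these events therefore hold eventually.

**Proof of Theorem 1.** Put $v=Q_n(F_i)_h$. Lemma 4 and (10) give
$$\|F_i-v\|+h\|\nabla(F_i-v)\|\le Ch^s,\qquad\|F_i-v\|_\infty\le Cn^{\epsilon/2}h^{s-r}.\tag{12}$$
Since $h^{-2r}\le n^{1+3/d}$, (11) applies to $(F_i-v)^2$ and gives $\|F_i-v\|_M\le Ch^s$. By (1), $\hat F_i$ is the $\langle\cdot,\cdot\rangle_w$-orthogonal projection of $F_i$ onto $\mathcal F_N$. Hence, by (9),
$$\|\hat F_i-v\|\le\sqrt2\,\|\hat F_i-v\|_w\le\sqrt2\,\|F_i-v\|_w\le Ch^s.\tag{13}$$
Together with (12), this proves the theorem. ∎

**Proof of Theorem 2.** 1. Lemma 6 gives $\hat\omega(w)\le\omega_1:=2\kappa\omega_*+3$. In case (B) this uses that $(w_*(z_m))_m\in[1,\kappa]^M$ and that $w$ is balanced. By (1), $\|e^{t\hat{\mathcal L}}u\|_w\le e^{\omega_1t}\|u\|_w$, and (9) gives the first claim.

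For the other claims, let $v\in C^1([0,T];\mathcal F_N)$ satisfy $v(0)=e_i$, and put $g=e^{t\hat{\mathcal L}}e_i-v$. By (1),
$$\tfrac12\tfrac d{dt}\|g\|_w^2=\langle\mathcal Lg,g\rangle_w+\langle\mathcal Lv-\dot v,g\rangle_w\le\omega_1\|g\|_w^2+\|\mathcal Lv-\dot v\|_w\|g\|_w.$$
Grönwall's inequality and (9) give
$$\sup_{t\le T}\|e^{t\hat{\mathcal L}}e_i-v(t)\|^2\le\frac CM\sum_{m\le M}Y_v(z_m),\qquad Y_v=\int_0^T(\mathcal Lv-\dot v)^2dt.\tag{14}$$

2\. Almost surely, the closure of $\{\xi_j\}$ contains almost every point of $\Omega$, by Lemma 1.3. The map $\xi\mapsto\sigma_\xi$ is continuous into $H^1$. So by Lemma 2, the $H^1$-closure of $\bigcup_k\mathcal F_k$ contains $H^r$.

Fix a rational $\delta\in(0,1]$, and let $v(t)$ be the $H^1$-orthogonal projection of $u_\delta(t)$ onto $\mathcal F_k$. The projections converge uniformly on the compact sets traced out by $u_\delta$ and $\dot u_\delta$. For large $k$, Lemma 7 thus gives $\sup_t\|v-u\|^2+\int Y_vd\mu\le C\delta^{2s}$. Apply (14) for $N\ge k$, and apply the strong law of large numbers to $Y_v$ conditionally on the dictionary. The limit superior of the error is almost surely at most $C\delta^s$. Let $\delta\to0$.

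3\. Choose $\delta=h^{(r-1)/r}$ and $v=e_i+Q_n(u_\delta-e_i)$. We have
$$\mathcal Lv-\dot v=(\mathcal Lu_\delta-\dot u_\delta)+\mathcal L(v-u_\delta)-(\dot v-\dot u_\delta).$$
Lemmas 4 and 7 therefore give
$$\|v-u\|+\|\mathcal Lv-\dot v\|\le C(\delta^s+h^{r-1}\delta^{s-r})\le C\delta^s,\qquad\|\mathcal Lv-\dot v\|_\infty\le Cn^{\epsilon/2}\delta^{s-r}.$$
Since $\delta^{-2r}=h^{-(d+1)}\le n^{1+1/d}$, (11) applies to $Y_v$ with $y_0=C\delta^{2s}$. By (14), the error is at most $C\delta^s\le Ch_N^{s(d+1)/(d+3)}$. ∎

**Proof of Theorem 3.** Take $\epsilon<(s-2)/(3d)$ and put $E=\hat F-F$. By (12), (13) and Lemma 5,
$$\|E\|\le Ch^s,\qquad\|\nabla E\|\le C(K_2^{1/2}h^s+h^{s-1})\le CN^{-c}.$$
Let $\tau(x)$ be the first time at which $\Psi_t(x)\in\partial\mathcal X$ or $\int_0^t|\operatorname{div}E|(\Psi_{t'}x)\,dt'=1$, capped at $T$. Put $G=\{\tau=T\}$. Liouville's formula gives $\det D\Psi_t(x)\ge c$ for almost every $x$ with $t<\tau(x)$. A change of variables yields, for $f\ge0$,
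$$\int_{\mathcal X}\int_0^{\tau(x)}f(\Psi_tx)\,dt\,dx\le C\int_{\mathcal X}f\,dx.\tag{15}$$
By Grönwall's inequality, $D(x)=\sup_{t\le\tau(x)}|\Psi_tx-\varphi_tx|$ is at most $C\int_0^{\tau(x)}|E(\Psi_tx)|\,dt$. So (15) with $f=|E|^2$ gives $\|D\|\le C\|E\|$, which is the claimed bound on $G$.

It remains to bound $\mu(\mathcal X\setminus G)$. By (15) and Markov's inequality, the divergence criterion stops a set of measure at most $C\|\nabla E\|$. Next, $\varphi_t$ is a bi-Lipschitz map of $\mathbb R^d$ that sends $\mathcal X$ into itself, so $\operatorname{dist}(\varphi_tx,\partial\mathcal X)\ge c\operatorname{dist}(x,\partial\mathcal X)$. Reaching the boundary thus forces $\operatorname{dist}(x,\partial\mathcal X)\le CD(x)$. For any $a>0$, this set has measure at most $C(a+h^{2s}/a^2)$. Take $a=h^{2s/3}$. ∎

*Remark 1.* The lower bound in Section 3.3 follows from Bakhvalov's classical bump argument. Take $2M$ disjoint balls of radius $a\asymp M^{-1/d}$ in $\mathcal X$. On each, let $F$ be $\pm a^s$ times a rescaled nonnegative bump in a fixed direction, with independent uniform signs. These fields are bounded in $\mathrm{Lip}(s)$ and leave each ball invariant. At least $M$ balls contain no sample. Changing the sign on one of them leaves the data unchanged, and changes $\varphi_T$ by at least $ca^s$ on a fixed fraction of that ball. Averaged over the signs, the squared error of any estimator is at least $cMa^{d+2s}\asymp M^{-2s/d}$.

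### B.4 Safe Densities

Consider the condition
$$\langle\mathcal Lu,u\rangle\le\omega\|u\|^2\qquad\text{for some }\omega\text{ and all smooth }u.\tag{16}$$

**Lemma 8 (Unstable directions in finite codimension).** *Suppose that (16) fails. For every finite-dimensional $W\subset L^2(\mu)$ and every $\Gamma>0$, there is a smooth $u\perp W$ with $\|u\|=1$ and $\langle\mathcal Lu,u\rangle>\Gamma$.*

*Proof.* Choose a smooth $u_0$ with $\mathcal Q(u_0)>0$, where
$$\mathcal Q(u)=\langle\mathcal Lu,u\rangle-\Gamma\|u\|^2=\int\big(\tfrac12\mathcal L(u^2)-\Gamma u^2\big)d\mu.$$
The theorem of Lazarev and Lieb gives a smooth $\vartheta$ such that $u_1=u_0\cos\vartheta$ and $u_2=u_0\sin\vartheta$ are orthogonal to $W$. Since $u_1^2+u_2^2=u_0^2$, we have $\mathcal Q(u_1)+\mathcal Q(u_2)=\mathcal Q(u_0)>0$. One of the two has $\mathcal Q>0$, and we normalise it. ∎

**Proof of Theorem 4.** *Step 1: conditions 1 and 2 are each equivalent to (16).* Condition 2 says that $\int\mathcal Lf\,d\mu\le2\omega\int f\,d\mu$ for smooth $f\ge0$. Taking $f=u^2$ gives (16). Conversely, apply (16) to $\sqrt{f+a}$ and let $a\downarrow0$.

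Condition 1 gives (16) by differentiation. Conversely, (16) extends to $H^1$ by density. For smooth $u$, the function $\mathcal K^tu$ is Lipschitz and has time derivative $\mathcal L\mathcal K^tu$. Hence $\frac d{dt}\|\mathcal K^tu\|^2\le2\omega\|\mathcal K^tu\|^2$, and condition 1 follows by density.

*Step 2: sufficiency.* Under (16), $\|e^{t\mathcal L_n}\|\le e^{\omega t}$, which is condition 3. The derivation of (14) applies with $\mu$ in place of the empirical measure. Convergence then follows as in the proof of Theorem 2.2.

*Step 3: necessity.* Suppose that (16) fails. Given a finite-dimensional space $V$ of smooth functions, take $u$ from Lemma 8 with $W=V+\mathcal LV$. The compression of $\mathcal L$ to $V\oplus\mathbb Ru$ is block triangular and has the eigenvalue $\langle\mathcal Lu,u\rangle>\Gamma$. Alternate this extension, for $\Gamma=1,2,\dots$, with the addition of the members of a smooth sequence that is dense in $H^1$. Starting from the affine functions, this gives an admissible sequence that violates condition 3.

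*Step 4: divergence of the trajectories.* Suppose in addition that $e_i\in V$ and $F_i\notin V$. For any $k\ge1$, we construct $V'\supset V$ with $F_i\notin V'$ whose compression $\mathcal L'$ satisfies
$$\|e^{t\mathcal L'}e_i\|\ge k\qquad\text{for all }t\ge1/k.\tag{17}$$
Smooth functions are dense in $V^\perp$, so there is a smooth unit vector $z\perp V$ with $\langle F_i,z\rangle\ne0$. Take $u$ from Lemma 8 with $W=V+\mathcal LV+\mathbb Rz$ and large $\Gamma$. Put $y_\pm=(z\pm u)/\sqrt2$ and $B=P_V\mathcal L|_V$. The functional
$$f(v)=\langle\mathcal Lv,y_\pm\rangle=\langle\mathcal Lv,z\rangle/\sqrt2,\qquad v\in V,$$
depends neither on $u$ nor on the sign, and $f(e_i)\ne0$. For real $\lambda\ge\|B\|+1$, consider the Schur complements
$$D_\pm(\lambda)=\lambda-\langle\mathcal Ly_\pm,y_\pm\rangle-f\big((\lambda-B)^{-1}P_V\mathcal Ly_\pm\big).$$
The terms linear in $u$ cancel in the average, so
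$$\tfrac12(D_++D_-)(\lambda)=\lambda-\tfrac12\langle\mathcal Lu,u\rangle+O(1),$$
with a constant depending only on $V$ and $z$. For large $\Gamma$, one of $D_\pm(\Gamma/4)$ is therefore negative. Fix that sign, write $y=y_\pm$, and set $V'=V\oplus\mathbb Ry$. Since $D_\pm(\lambda)\to\infty$ as $\lambda\to\infty$, it has a real zero $\lambda>\Gamma/4$.

Define $\Lambda(v+ay)=f((\lambda-B)^{-1}v)+a$ on $V'$. Then $\Lambda\mathcal L'=\lambda\Lambda$. On $V$ this follows from $\mathcal L'v=Bv+f(v)y$, and on $y$ it is the equation $D_\pm(\lambda)=0$. For large $\Gamma$ we have $\|\Lambda\|\le2$ and $|\Lambda(e_i)|\ge|f(e_i)|/(2\lambda)$. Hence
$$\|e^{t\mathcal L'}e_i\|\ge\frac{|f(e_i)|}{4\lambda}e^{\lambda t},$$
which gives (17) for large $\Gamma$. If $F_i=v+ay$ with $v\in V$, pairing with $u$ gives $a=0$, because $F_i=\mathcal Le_i\in\mathcal LV$. This contradicts $F_i\notin V$, so $F_i\notin V'$.

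Finally, let $(g_k)$ be a sequence of smooth functions that is dense in $H^1$, and start from the affine functions. At stage $k$, first add a smooth function that is within $1/k$ of $g_k$ in $H^1$ and lies outside the finite-dimensional space $V+\mathbb RF_i$. This keeps $F_i$ outside the span. Then apply the construction above. The resulting sequence is admissible, and (17) gives $\limsup_n\|e^{t\mathcal L_n}e_i\|=\infty$ for every $t>0$. ∎
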